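# WHEN CAN COUNTERFACTUAL EDITS REPLACE LABELED ANCHORS IN TRAINING?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual post-training uses two resources: labeled task anchors, which are expensive, and generated label-preserving edits, which are cheap. Recent audits certify a frozen model's gain under conditional $\chi^2$ nuisance shifts, but they do not say how much of either resource is needed to learn such a model. We determine both costs. Consider a class of VC dimension $d\ge3$, with $N$ anchors, $K\ge2$ edits per anchor, shift radius $\rho\ge1$, and generator error $\varepsilon$. At confidence $1-\delta$, the minimax excess of worst-case risk over the best invariant model is, up to universal constants,

$$\min\Big\{1,\ \sqrt{\Big(1+\frac{\rho}{K}\Big)\frac{d+\log(1/\delta)}{N}}+\sqrt{\rho\varepsilon}\Big\}.$$

Thus $K$ edits per anchor divide the sample cost of the shift by $K$. The upper bound follows from an oracle inequality for arbitrary bounded losses, achieved by a learner that certifies itself on its training anchors. Without any invariance assumption, finding and certifying the best available gain to accuracy $\gamma$ takes $\Theta((d+\log(1/\delta))/\gamma^2)$ anchors at every radius. It takes $\rho$ times as many edits, up to logarithmic factors. The lower bounds allow adaptive generation and arbitrary predictors.

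## 1 Introduction

Counterfactual augmentation rewrites a labeled example so that its style, template, or another nuisance changes while its task stays fixed (Feder et al., 2023; Veitch et al., 2021). The aim is to obtain robustness from generated text without paying for more annotation. Anonymous (2026) gave this aim a testable form. A model has a *covered-shift gain* if it beats a factual baseline under every conditional nuisance law in a $\chi^2$ ball. That paper certifies such gains from anchors with sibling edits, and shows that siblings cannot remove the uncertainty between anchors. Its certificates concern frozen models and explicitly exclude end-to-end training.

The original aim therefore remains unresolved. We ask: *how many anchors and how many edits does it take to learn a covered-shift gain and certify it?* Two obstacles arise. First, a shift can concentrate on edits much rarer than $1/K$, so good performance on $K$ siblings does not imply robustness. Second, fitting many siblings creates new ways to overfit an anchor. Even for VC dimension one, no learner that returns a single member of the class has an anchor cost independent of the radius.

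We address the first obstacle with a transfer inequality whose remainder involves only $\rho/K$ and the observed spread of losses within a cluster. We address the second by averaging consistency-regularized models over subsets of anchors. Averaging controls a second moment, and the transfer inequality needs only that moment, so no logarithm is lost between the two steps.

**Contributions.** There are three main results.

- **End-to-end certification.** One procedure trains a model and bounds its covered-shift loss on the same anchors. The bound is valid for any model class and optimizer, and it satisfies an oracle inequality (Theorem 1).
- **The value of an edit.** Matching lower bounds give the minimax rate in anchors, siblings, radius, dimension, confidence, and generator error jointly (Theorem 2 and Corollary 1).
- **Arbitrary populations and baselines.** With uneven sibling counts, the same budgets suffice without an invariant model, up to logarithms in the number of edits only (Theorem 3).

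## 2 Related Work

**Counterfactual data and consistency.** Chen et al. (2020) analyze augmentation through variance reduction, and Shao et al. (2022) study PAC learning under given transformation groups. Heinze-Deml & Meinshausen (2021) penalize variation within groups of observations to protect against style shifts. Yang et al. (2023) show advantages of consistency regularization over pooled augmentation. Our base objective belongs to this family. The shift class and paired comparison are those of Anonymous (2026), whose moment certificate pays order $\sqrt{\rho/N}$ at every $K$, even for one frozen model with zero sensitivity.

**Robust risk and nested sampling.** For IID examples, the sample cost of $\chi^2$-robust learning grows with the radius (Duchi & Namkoong, 2021). Hu et al. (2020) analyze learning with nested samples. Levy et al. (2020) bound the minibatch bias of robust objectives and reduce its cost by multilevel sampling (Giles, 2008; Blanchet & Glynn, 2015). Section 5 uses that device. Our question is how the cost divides between anchors and edits.

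**Adversarial learning and bagging.** Montasser et al. (2019) showed that adversarial learning can require improper predictors. Attias et al. (2022) obtained bounds with a $\log K$ factor for $K$ perturbations. Montasser (2026) used bagging to obtain sample complexity linear in VC dimension, and Hanneke & Shaeiri (2026) obtained the optimal realizable and agnostic rates. We borrow their subset and prefix averaging. Our stability estimate is a real-valued form of the second-moment argument in this line of work (Aden-Ali et al., 2024); see also Soloff et al. (2024). In adversarial learning, the training loss already ranges over every perturbation available at test time. Here perturbations are sampled from an unknown law, and the tradeoff between $\rho$ and $K$ comes from those that were missed.

**Validation on training data.** Our certificate uses progressive validation (Blum et al., 1999). Its accuracy analysis uses the forward and reverse martingales of Aden-Ali et al. (2023), extended to agnostic problems by Dughmi et al. (2025).

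## 3 Training and Certification Interface

An anchor $C\sim\mu$ is a task state together with its label. Its siblings $X_1,\dots,X_K$ are labeled examples drawn IID from $\nu(\cdot\mid C)$. The learner sees $N$ independent clusters of siblings and knows neither law. A covered shift $\pi$ has a density $r(C,X)\ge0$ with

$$\mathbb E[r\mid C]=1,\qquad \mathbb E(r-1)^2\le\rho .$$

Each model $h\in\mathcal H$ has loss $\ell_h(X)\in[0,1]$. A *mixture* $g$ answers each query with a freshly drawn member of $\mathcal H$, so $\ell_g=\mathbb E_{h\sim g}\ell_h$. For convex losses such as Brier loss, averaging the members' outputs is at least as good. Write $R_\pi(g)=\mathbb E[r\ell_g]$. Given a frozen baseline loss $\ell_F\in[0,1]$, put

$$Z_g=\ell_g-\ell_F,\qquad \Psi(g)=\sup_r\mathbb E[rZ_g],\qquad V(g)=\mathbb E\operatorname{Var}(Z_g\mid C).\tag{1}$$

A gain means $\Psi(g)<0$. Taking $\ell_F=0$ makes $\Psi$ the worst-case risk. A model is *invariant* if its loss is almost surely a function of $C$. Its risk $R(h)$ is then the same under all covered shifts. The learner does not know which models are invariant.

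We measure complexity by a number $d\ge1$ such that, for all $m\le N$, examples $x_1,\dots,x_m$, and $a\in\mathbb R^m$,

$$\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ia_i\ell_h(x_i)\le\sqrt d\,\|a\|_2,\tag{2}$$

where the $\sigma_i$ are independent uniform signs. By the uniform entropy integral, $d$ can be a constant times the VC dimension for zero–one loss, or the pseudo-dimension of the loss class in general (van der Vaart & Wellner, 1996). By contraction, $d=\max\{1,B^2\}$ works for linear predictors of norm at most $B$ with unit features and a 1-Lipschitz loss.

Throughout, $D=d+\log(1/\delta)$, $\lambda=\rho/K$, and $\kappa=K/(K-1)$. The letter $c$ and the symbols $O,\gtrsim,\asymp$ refer to universal constants. All selection rules are assumed measurable.

### 3.1 From sampled siblings to covered shifts

For a law $P$ on $[-1,1]$ and $\eta\ge0$, define

$$\phi_\eta(P)=\sup_{r\ge0,\ \mathbb E_Pr=1}\big\{\mathbb E_P[rZ]-\eta\,\mathbb E_P(r-1)^2\big\}.$$

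For a vector $z$, let $\phi_\eta(z)$ be the value at its empirical law. We use two cluster statistics:

$$A(z,u)=u+\phi_{u/(\kappa\rho)}(z),\qquad W(z)=\max_kz_k-\min_kz_k .$$

With $\mathbf Z_g=(Z_g(X_k))_{k\le K}$, put $\Gamma(g)=\min_{u\ge0}\mathbb EA(\mathbf Z_g,u)$ and $\omega(g)=\mathbb EW(\mathbf Z_g)^2$.

**Proposition 1** (Finite-sibling transfer)**.** *For $K\ge2$, $\rho>0$, and every $g$,*

$$\Gamma(g)\le\Psi(g)\le\Gamma(g)+\min\big\{48\lambda,\ 6\sqrt{\lambda\omega(g)}\big\},\qquad \omega(g)\le2KV(g).\tag{3}$$

The first remainder vanishes as siblings accumulate. The second vanishes for a consistent model even at $K=2$, which makes it a useful training penalty. The proof is in Appendix A.

### 3.2 A certificate from the training anchors

Write $A_i(g,u)$ and $W_i(g)$ for the statistics on cluster $i$. Let $\mathcal T$ be the last $\lceil N/2\rceil$ indices and $\zeta=N^{-1/2}$. Given a consistency weight $\beta\ge0$ and a confidence parameter $L$, proceed as follows.

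1. **Fit.** For each $I\subseteq[N]$, choose $(h_I,u_I)\in\mathcal H\times[0,2]$ to minimize
$$F_I(h,u)=\sum_{i\in I}\big\{A_i(h,u)+\beta W_i(h)^2\big\}.\tag{4}$$
The optimizer depends only on the unordered clusters in $I$. Each cluster may carry an independent random seed.
2. **Average.** Let $(g_t,u_t)$ be the average of $(h_I,u_I)$ over all $I\subseteq[t-1]$. Let $g$ be the average of $g_t$ over $t\in\mathcal T$.
3. **Certify.** Let $\bar a$ and $\bar q$ be the averages over $\mathcal T$ of $a_t=A_t(g_t,u_t+\zeta)$ and $q_t=W_t(g_t)^2$. The endpoint is
$$\bar a+5\sqrt{L/N}+\min\Big\{48\lambda,\ 6\sqrt{\lambda(2\bar q+16L/N)}\Big\}.\tag{5}$$

Run these steps with $L_j=\log(2^{j+4}/\delta)$ and the weights

$$\beta_0=0,\qquad \beta_j=2^{-j}\lambda\sqrt{N/(1+\lambda)}\quad\big(1\le j\le\lceil\log_2\sqrt{5N}\rceil\big).$$

Return the mixture $\hat g$ with the smallest endpoint $U_j$, together with $U=\min\{1,\min_jU_j\}$. The procedure needs no pilot and no knowledge of $d$, $V$, or the available gain.

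## 4 The Cost of Learning a Gain

**Theorem 1** (Training with a certificate)**.** *Let $N,K\ge2$, $\rho>0$, and $\delta\in(0,1)$.*

1. *For every class and every optimizer in step 1, $\Pr\{\Psi(\hat g)\le U\}\ge1-\delta$.*
2. *Suppose (2) holds and each fit minimizes (4) to within $\sqrt N$. Then, with probability at least $1-\delta$,*

$$\Psi(\hat g)\le U\le\inf_{h\in\mathcal H}\Big[\Psi(h)+c\min\Big\{\frac\rho K,\sqrt{\rho V(h)}\Big\}\Big]+c\sqrt{\Big(1+\frac\rho K\Big)\frac DN}.\tag{6}$$

Deploying $\hat g$ only when $U<0$ is therefore safe even if optimization fails. The deployed ensemble can also be small. Replacing $\hat g$ by $n$ sampled members raises $\Psi$ by at most $\sqrt{\log((1+\rho)/\delta)/(2n)}$, with one further failure probability $\delta$. Appendix B proves these statements.

For the converse, we allow the learner to see its $N$ anchors, request up to $M$ edits adaptively, and return any randomized predictor. We also allow imperfect generation. A generator has *error at most $\varepsilon$* if it draws siblings IID from a kernel $\tilde\nu$ with $\mathbb E\,\mathrm{TV}(\nu(\cdot\mid C),\tilde\nu(\cdot\mid C))\le\varepsilon$. Risks and invariance still refer to $\nu$. An example is a generator that makes each edit semantically invalid with probability $\varepsilon$.

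**Theorem 2** (Three necessary resources)**.** *Let $\mathcal H$ be any binary class of VC dimension $d\ge3$, with zero–one loss and a coin-flip baseline. Let $\rho\ge1$, $0<\gamma\le1/128$, and $\delta\le1/16$. Suppose a learner attains $\Psi(\hat g)\le-\gamma/2$ with probability at least $1-\delta$ whenever some invariant $h\in\mathcal H$ has $\Psi(h)\le-\gamma$ and the generator has error at most $\varepsilon\ge0$. Then*

$$N\gtrsim\frac D{\gamma^2},\qquad M\gtrsim\frac{\rho D}{\gamma^2},\qquad \varepsilon<\frac{2^{13}\gamma^2}{\rho}.$$

*The last two conditions are necessary even to attain $\Psi(\hat g)<0$.*

Return to $K$ siblings per anchor. Let $\mathcal E^*$ be the infimum of the numbers $e$ for which some learner guarantees

$$\Pr\Big\{\sup_\pi R_\pi(\hat g)\le\inf_{h\in\mathcal H\text{ invariant}}R(h)+e\Big\}\ge1-\delta$$

for every population and every generator with error at most $\varepsilon$. No assumption is made on label noise.

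**Corollary 1** (Minimax value of counterfactual edits)**.** *For every binary class of VC dimension $d\ge3$ with zero–one loss, and all $N,K\ge2$, $\rho\ge1$, $\varepsilon\ge0$, and $\delta\le1/16$,*

$$\mathcal E^*\asymp\min\Big\{1,\ \sqrt{\frac DN}+\sqrt{\frac{\rho D}{NK}}+\sqrt{\rho\varepsilon}\Big\}.\tag{7}$$

*The procedure of Section 3.2 with $\ell_F=0$ attains this rate without knowing $\varepsilon$. Its upper bound holds for every bounded loss class satisfying (2).*

**What edits can replace.** The first term of (7) is the ordinary cost of learning the task, and edits do not reduce it. In the second term, the $NK$ dependent edits count as $NK$ independent observations. Once $K\ge\rho$, valid edits make robustness cost only a constant factor in anchors. Subtracting a baseline's risk shows that $\hat g$ retains all but $O(\mathcal E^*)$ of any invariant model's gain, over any baseline and under each covered shift.

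**When more edits stop helping.** The generator term dominates the second term once $NK\ge D/\varepsilon$. Further generation then cannot improve the minimax order. The tolerable error rate is of order $\gamma^2/\rho$, which can be far below the gain $\gamma$ itself.

Both the grouping of siblings and the freedom to leave $\mathcal H$ are necessary.

**Proposition 2** (Simpler learners fail)**.**

1. *Let $K=1$ and $\rho\ge1$. There is a two-model class for which, at every $N$, every learner that sees only the examples has $\Psi(\hat g)\ge0$ with probability at least $1/2$ on some population with an invariant gain of $1/5$.*
2. *Let $\rho\ge16^N$, with $K$ arbitrary. There is a class of VC dimension one for which every learner returning a member of the class has expected worst-case risk at least $1/3$ on some population with a zero-loss model.*

The first construction is the familiar spurious-feature example. The second adapts the construction of Montasser et al. (2019). Appendix C proves Theorem 2, the corollary, and the proposition.

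## 5 From Invariant to Arbitrary Comparators

The best model need not be invariant, and a factual baseline usually is not. Theorem 1 covers this case with $K$ of order $\rho/\gamma$. This uses the optimal $O(D/\gamma^2)$ anchors but $O(\rho D/\gamma^3)$ edits. Uneven allocation removes the extra factor $1/\gamma$.

**Theorem 3** (Finding and certifying the best gain)**.** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, with zero–one loss and any baseline. Let $\rho\ge1$ and $\gamma,\delta\in(0,1/2]$. There is a procedure with a nonadaptive sampling design that uses*

$$O\Big(\frac D{\gamma^2}\Big)\ \text{anchors}\qquad\text{and}\qquad O\Big(\frac{\rho D}{\gamma^2}\log^3\frac{2\rho}\gamma\Big)\ \text{valid edits}.$$

*On every population, with probability at least $1-\delta$, it returns $(\hat g,U)$ satisfying*

$$\Psi(\hat g)\le U\le\inf_{h\in\mathcal H}\Psi(h)+\gamma .$$

In particular, if any model in the class has a covered-shift gain above $\gamma$, the procedure finds and certifies a gain. In the range of Theorem 2, the anchor budget is optimal and the edit budget is optimal up to the logarithmic factor. Appendix D gives the proof.

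## 6 Discussion and Conclusion

Learning the task requires about $D/\gamma^2$ anchors. Protection against covered shifts multiplies the required number of examples by $\rho$, and generated edits can supply all of that increase. Certifying the result costs only a constant factor in anchors.

These results are statistical. Accuracy assumes approximate minimization of (4), and we make no claim of computational efficiency. Worst-case complexity can be very large for language models, although the certificate remains valid for them. The certificate assumes valid edits; a known generator error adds $2(\varepsilon+\sqrt{\rho\varepsilon})$ to it (Appendix C.2). We have not determined the best remainder for non-invariant comparators in (6), or whether the logarithms in Theorem 3 are needed.

# Appendix

Appendix A proves the transfer inequality and Appendix B analyzes the learner. Appendix C gives the lower bounds, and Appendix D treats uneven allocation.

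## A Finite-Sibling Transfer

### A.1 Dual form and a sampling inequality

The value $\phi_\eta$ lies in $[-1,1]$ and is nonincreasing in $\eta$. As a supremum of linear functions, $A$ is jointly convex in $(z,u)$. It is continuous in $u$ and 1-Lipschitz in $z$ for the maximum norm. For $u\ge2$ we have $A(z,u)\ge1\ge A(z,0)$. Hence $A(z,\cdot)$ is nondecreasing on $[2,\infty)$, and minima over $u$ are attained in $[0,2]$.

For $\eta>0$, completing the square gives the standard formulas

$$\phi_\eta(P)=\min_t\Big\{t+\eta+\frac{\mathbb E(Z-t)_+^2}{4\eta}\Big\},\qquad r_\eta=\frac{(Z-t_\eta)_+}{2\eta}.$$

Here $r_\eta$ is the optimal density, and the minimizer $t_\eta\in[-1-2\eta,1)$ solves $\mathbb Er_\eta=1$. Let $P_C$ be the law of $Z_g$ given $C$. Since $r=1$ is strictly feasible, Lagrange duality gives

$$\Psi(g)=\inf_{\eta\ge0}\{\rho\eta+\mathbb E\phi_\eta(P_C)\}.\tag{A.1}$$

In this appendix, a bar denotes an average over $k\le K$.

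**Lemma A.1.** *For $K\ge2$, $\eta\ge0$, and $\mathbf Z\sim P^K$,*

$$\phi_{\kappa\eta+48/K}(P)\le\mathbb E\phi_\eta(\mathbf Z)\le\phi_{\kappa\eta}(P).$$

*Proof.* **Upper bound.** The case $\eta=0$ is immediate. Otherwise let $w$ be the optimal weights for $\mathbf Z$, which are permutation equivariant. Set $r(z)=\mathbb E[w_1\mid Z_1=z]$ and $r_k=r(Z_k)$. Then $r$ is a density and $\mathbb E\,\overline{wZ}=\mathbb E[rZ]$. Since $\bar w=1$,

$$\operatorname{Var}r=\mathbb E\,\overline{(w-1)(r-\bar r)}\le\Big(\mathbb E\,\overline{(w-1)^2}\Big)^{1/2}\Big(\frac{\operatorname{Var}r}{\kappa}\Big)^{1/2}.$$

Thus $\mathbb E\,\overline{(w-1)^2}\ge\kappa\operatorname{Var}r$, which proves the bound.

**Lower bound.** If $\eta\ge1$, the unconstrained optimizer $1+(Z-\mathbb EZ)/(2\eta)$ is nonnegative for every law on $[-1,1]$. Then $\phi_\eta$ is the mean plus the variance divided by $4\eta$, so $\mathbb E\phi_\eta(\mathbf Z)=\phi_{\kappa\eta}(P)$. If $\eta<1$ and $K\le24$, use $\mathbb E\phi_\eta(\mathbf Z)\ge\mathbb E\phi_1(\mathbf Z)=\phi_\kappa(P)$ and $\kappa\le48/K$.

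In the remaining case put $b=24/K<1$ and $a=\eta+b<2$. Write $\chi^2_a=\operatorname{Var}r_a$ and $m(t)=\overline{(Z-t)_+}/(2a)$. The empirical dual objective at penalty $a$ is convex, has derivative $1-m(t)$, and is minimized at the point $\hat t$ with $m(\hat t)=1$.

Let $s_0\le s_1$ be $t_a$ and $\hat t$ in order. The function $m$ is convex and nonincreasing, with $m(1)=0$. Also $m(s_0)\ge1$ and $1-s_0\le6$. Therefore

$$|1-m(t_a)|=m(s_0)-m(s_1)\ge m(s_0)\frac{s_1-s_0}{1-s_0}\ge\frac{|t_a-\hat t|}6 .$$

The empirical objective at $t_a$ thus exceeds its minimum by at most $6(1-m(t_a))^2$. Taking expectations,

$$\mathbb E\phi_a(\mathbf Z)\ge\phi_a(P)-6\chi_a^2/K.\tag{A.2}$$

Since $t_a\ge t_{a+b}$, the variable $(Z-t_a)_+$ is a 1-Lipschitz function of $(Z-t_{a+b})_+$. Comparing variances gives $a^2\chi^2_a\le(a+b)^2\chi^2_{a+b}$, so $\chi^2_{a+b}\ge\chi^2_a/4$. Using $r_{a+b}$ in the definition of $\phi_a$ now yields

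$$\phi_a(P)\ge\phi_{a+b}(P)+b\chi^2_{a+b}\ge\phi_{a+b}(P)+6\chi_a^2/K.$$

With (A.2), this gives $\mathbb E\phi_\eta(\mathbf Z)\ge\mathbb E\phi_a(\mathbf Z)\ge\phi_{\eta+48/K}(P)$, which suffices. □

### A.2 Proof of Proposition 1

Apply Lemma A.1 conditionally on $C$, substitute $u=\kappa\rho\eta$, and use (A.1). This gives $\Gamma\le\Psi\le\Gamma+48\lambda$. The inequality $W^2\le2\sum_k(Z_k-\bar Z)^2$ gives $\omega\le2KV$.

For the other remainder, fix a covered density $r$ and write $r_k=r(C,X_k)$. Define

$$v_k=\kappa(r_k-\bar r),\qquad \theta=1/\max\{1,-\min_kv_k\},\qquad w_k=1+\theta v_k .$$

The weights $w_k$ are nonnegative, average to one, and satisfy $\mathbb E\,\overline{(w-1)^2}\le\mathbb E\,\overline{v^2}\le\kappa\rho$. Using them in the definition of $A$ shows that $\mathbb E\,\overline{wZ}\le\Gamma$. Unbiasedness of the sample covariance gives $\mathbb E[rZ]=\mathbb E[\bar Z+\overline{vZ}]$. Consequently

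$$\mathbb E[rZ]-\mathbb E\,\overline{wZ}=\mathbb E\big[(\theta^{-1}-1)(\overline{wZ}-\bar Z)\big]\le\|\theta^{-1}-1\|_2\sqrt\omega .$$

With $r_{\min}=\min_kr_k$,

$$\theta^{-1}-1=\Big(\kappa(\bar r-1)+\frac{1-Kr_{\min}}{K-1}\Big)_+\le\kappa|\bar r-1|+\frac{\mathbf 1\{r_{\min}<1/K\}}{K-1}.$$

Conditional independence and $\mathbb E[r\mid C]=1$ give $\|\bar r-1\|_2\le\sqrt\lambda$. Chebyshev's inequality and a union bound give $\Pr(r_{\min}<1/K)\le K\kappa^2\rho$. Hence $\|\theta^{-1}-1\|_2\le(\kappa+\kappa^2)\sqrt\lambda\le6\sqrt\lambda$. Take the supremum over $r$. □

## B Analysis of the Learner

We use the following standard bounds. Let $Y_1,\dots,Y_n$ be adapted, with conditional means $m_1,\dots,m_n$ and values in an interval of length $B$. Each inequality below holds with probability at least $1-e^{-L}$; the last two require $Y_t\in[0,B]$.

$$\pm\sum(Y_t-m_t)\le B\sqrt{nL/2},\qquad \sum m_t\le2\sum Y_t+2BL,\qquad \sum Y_t\le2\sum m_t+BL.\tag{B.1}$$

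The first is Azuma–Hoeffding. The others follow by iterating the conditional bound $\mathbb Ee^{\pm Y_t/B}\le\exp\{(e^{\pm1}-1)m_t/B\}$.

### B.1 Leaving out one cluster

Let $\Phi_i=A_i+\beta W_i^2$, and let $\mathrm{gap}_I=F_I(h_I,u_I)-\inf F_I$. Fix $t\in\mathcal T$ and the first $t$ clusters. In this subsection, expectations are over a uniform subset $I\subseteq[t]$. Put $\sigma_i=1$ if $i\in I$ and $\sigma_i=-1$ otherwise. Define

$$(g_i^\pm,u_i^\pm)=\mathbb E[(h_I,u_I)\mid\sigma_i=\pm1].$$

Thus $(g_i^-,u_i^-)$ is the subset average formed without cluster $i$.

**Lemma B.1.** *Under (2), for every $(h,u)\in\mathcal H\times[0,2]$,*

$$\frac1t\sum_{i\le t}\Big[A_i(g_i^-,u_i^-+\zeta)+\frac\beta2W_i(g_i^-)^2\Big]\le\frac1t\sum_{i\le t}\Phi_i(h,u)+O\Big(\sqrt{\frac dN}+\frac{\beta d}N\Big)+\frac{4\,\mathbb E\,\mathrm{gap}_I}N .$$

*Proof.* **Included clusters.** By joint convexity of $\Phi_i$,

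$$\sum_i\Phi_i(g_i^+,u_i^+)\le2\,\mathbb EF_I(h_I,u_I)\le\sum_i\Phi_i(h,u)+2\,\mathbb E\,\mathrm{gap}_I.\tag{B.2}$$

**Change in the model.** In cluster $i$, choose a sibling $x_i$ maximizing $|\ell_{g_i^+}-\ell_{g_i^-}|$, and let $s_i$ be the signed difference there. Neither $x_i$ nor $s_i$ depends on $I$, and $s_i=2\,\mathbb E[\sigma_i\ell_{h_I}(x_i)]$. By (2),

$$\|s\|_2^2=2\,\mathbb E\sum_i\sigma_is_i\ell_{h_I}(x_i)\le2\sqrt d\,\|s\|_2 .$$

So $\|s\|_2^2\le4d$. Replacing $g_i^+$ by $g_i^-$ changes $\sum_iA_i$ by at most $\|s\|_1\le2\sqrt{td}$. Since $W_i(g_i^-)\le W_i(g_i^+)+2|s_i|$, we also have

$$\tfrac12\sum_iW_i(g_i^-)^2\le\sum_iW_i(g_i^+)^2+16d .$$

**Change in the dual variable.** If $v\ge v'$, then $A(z,v)-A(z,v')\le v-v'$. If $v<v'$, convexity of $\phi_\eta$ in $\eta$ and its range $[-1,1]$ give $A(z,v)-A(z,v')\le2(1-v/v')$.

Put $e_i=u_i^+-u_i^-=2\,\mathbb E[\sigma_iu_I]$ and $\bar u=\mathbb Eu_I$. Bessel's inequality gives

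$$\sum_ie_i^2\le4\operatorname{Var}u_I\le\min\{4,8\bar u\}.$$

When $e_i>0$ we have $u_i^+\ge\bar u$, and always $(e_i-\zeta)_+\le e_i^2/(4\zeta)$. Therefore, for every $z$,

$$A(z,u_i^-+\zeta)-A(z,u_i^+)\le\zeta+|e_i|+\frac{e_i^2}{2\zeta\bar u},$$

where the last term is zero if $\bar u=0$. The sum over $i$ is at most $t\zeta+2\sqrt t+4/\zeta\le7\sqrt N$.

Add these changes to (B.2) and divide by $t\ge N/2$. □

### B.2 Proof of Theorem 1

Fix $j$, and write $\beta=\beta_j$ and $L=L_j$. We use six events of failure probability $e^{-L_j}$ for each $j$. Their total failure probability is less than $\delta$.

**Safety.** The pair $(g_t,u_t)$ depends only on earlier clusters. Also $a_t\in[-1,4]$ and $q_t\in[0,4]$. By convexity, $\Gamma(g)$ and $\omega(g)$ are at most the averages of the conditional means of $a_t$ and $q_t$ given the past. Two applications of (B.1) give

$$\Gamma(g)\le\bar a+5\sqrt{L/N},\qquad \omega(g)\le2\bar q+16L/N .$$

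Proposition 1 yields $\Psi(g)\le U_j$. This proves part 1.

**Accuracy at one weight.** Fix $h\in\mathcal H$ and a $u\in[0,2]$ attaining $\Gamma(h)$. Let $\mathcal G_t$ be generated by the unordered first $t$ clusters and the ordered later clusters. These $\sigma$-fields increase as $t$ decreases, and $a_t,q_t$ are $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[a_t+\beta q_t/2\mid\mathcal G_t]$ is the left side of Lemma B.1. Apply (B.1) twice in reverse time, and then the lemma, to get

$$\bar a+\frac\beta4\bar q\le\sum_{i\le N}p_i\Phi_i(h,u)+O\Big(\sqrt{\frac{d+L}N}+\beta\frac{d+L}N\Big)+4\xi .$$

Here $p_i=|\mathcal T|^{-1}\sum_{t\in\mathcal T,\,t\ge i}1/t$, and $\xi$ is the average over $t\in\mathcal T$ of $\mathbb E_{I\subseteq[t]}\,\mathrm{gap}_I/N$.

The weights $p_i$ sum to one and are at most $2/N$. Two more applications of (B.1) give

$$\sum_ip_iA_i(h,u)\le\Gamma(h)+O(\sqrt{L/N}),\qquad \sum_ip_iW_i(h)^2\le2\omega(h)+8L/N .$$

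Since $\Gamma(h)\le\Psi(h)$ and $d+L_j=O(D+j)$,

$$\bar a+\frac{\beta_j}4\bar q\le\Psi(h)+O\Big(\sqrt{\frac{D+j}N}+\beta_j\Big[\omega(h)+\frac{D+j}N\Big]\Big)+4\xi.\tag{B.3}$$

This holds for any optimization gaps. At $j=0$ it gives

$$\Psi(g)\le U_0\le\Psi(h)+48\lambda+O(\sqrt{D/N})+4\xi.\tag{B.4}$$

**Choice of weight.** In part 2 we have $\xi\le N^{-1/2}$. We may assume $D\le N$, since otherwise $U\le1$ suffices. For $j\ge1$, apply $6\sqrt{\lambda x}\le\beta_jx/8+72\lambda/\beta_j$ to (5), and then use (B.3). Set

$$b=\sqrt{(1+\lambda)/N},\qquad y=\sqrt{\lambda(\omega(h)+D/N)} .$$

Then $\lambda/\beta_j=2^jb$, $\sqrt{j/N}\le2^jb$, and $\beta_jj/N\le b$. Hence

$$U_j\le\Psi(h)+O\Big(\sqrt{D/N}+2^jb+\frac{y^2}{2^jb}\Big).$$

Take the least $j\ge1$ with $2^jb\ge y$. It is deterministic, and it lies in the grid because $y\le\sqrt{5N}\,b$. It also satisfies $2^jb\le2(b+y)$. Using $\lambda\omega(h)\le2\rho V(h)$,

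$$U_j\le\Psi(h)+O\Big(\sqrt{\rho V(h)}+\sqrt{(1+\lambda)D/N}\Big).$$

Combine this with (B.4), choosing $h$ in advance within $N^{-1/2}$ of the infimum in (6). □

### B.3 A finite ensemble

Condition on $\hat g$. Let $Y(x)$ be the average loss of $n$ sampled members minus $\ell_{\hat g}(x)$. Fix $s>0$. Hoeffding's lemma and Markov's inequality give $\log\mathbb E_Xe^{sY}\le s^2/(8n)+\log(1/\delta)$ with probability at least $1-\delta$. Every covered density satisfies $\mathbb E[r\log r]\le\log\mathbb Er^2\le\log(1+\rho)$. The variational formula for relative entropy therefore gives

$$\sup_r\mathbb E[rY]\le\frac s{8n}+\frac1s\log\frac{1+\rho}\delta .$$

Choose $s$ to minimize the right side. □

## C Lower Bounds and the Minimax Rate

### C.1 Proof of Theorem 2

Use labels $y=\pm1$, and let $g(x)\in[-1,1]$ be a predictor's mean output at input $x$. Against a coin flip, $Z_g=-yg(x)/2$.

**Anchors.** This is the classical agnostic construction. Take shattered inputs $x_1,\dots,x_d$ and uniform hidden signs $\sigma_i$. An anchor is $(i,y)$, with $i$ uniform and $\mathbb E[y\mid i]=2\gamma\sigma_i$. All its siblings equal $(x_i,y)$. Then

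$$\Psi(g)=-\frac\gamma d\sum_i\sigma_ig(x_i),$$

and an invariant model attains $-\gamma$.

The learner's guarantee forces $\mathbb E\,d^{-1}\sum_i\sigma_i\hat g(x_i)\ge(1-\delta)/2-\delta\ge1/4$. Flipping one sign changes the data law by KL divergence at most $16N\gamma^2/d$. Pinsker's inequality gives $\mathbb E[\sigma_i\hat g(x_i)]\le\sqrt{8N\gamma^2/d}$, so $N\ge d/(128\gamma^2)$.

The success events for $\sigma$ and $-\sigma$ are disjoint. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009) then gives $4\delta\ge e^{-16N\gamma^2}$. Together these bounds yield $N\gtrsim D/\gamma^2$.

**Edits.** Take shattered inputs $b_+,b_-,x_1,\dots,x_m$, where $1\le m\le d-2$, and uniform hidden signs $\sigma_1,\dots,\sigma_m$. Put

$$p=2^{13}\gamma^2/\rho\le\tfrac12,\qquad \tau=\rho/(128\gamma)\ge1,$$

so that $\tau p=64\gamma\le1/2$ and $2\tau^2p=\rho$.

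An anchor is $(s,y)$, where $s$ is a uniform sign and $\mathbb E[y\mid s]=2\gamma s$. An edit has input $x_i$ with probability $p/m$ for each $i$ with $\sigma_i=s$. Otherwise its input is $b_s$. A model with $h(b_s)=s$ and $h(x_i)=\sigma_i$ is invariant and has $\Psi(h)=-\gamma$.

Given any $g$, set $a=(g(b_+)-g(b_-))/2$ and $e_i=g(x_i)-g(b_{\sigma_i})$. Consider the following shift on anchor $(s,y)$. Give density $\tau$ to each supported $x_i$ with $ye_i<0$, give density zero to the other $x_i$, and put the remaining mass on $b_s$. Its divergence is at most $\tau^2p+(\tau p)^2/(1-p)\le\rho$. Each label has conditional probability at least $1/4$, so

$$\Psi(g)\ge-\gamma a+\frac{\tau p}{16m}\sum_i|e_i|=-\gamma a+\frac{4\gamma}m\sum_i|e_i| .$$

Decode $\sigma_i$ as the sign $s$ for which $g(b_s)$ is closest to $g(x_i)$. A decoding error implies $|e_i|\ge|a|$. If $f$ is the fraction of errors, then $\Psi(g)\ge\gamma|a|(4f-1)$. Any strict gain thus requires $f<1/4$.

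The anchor law does not depend on $\sigma$. Each edit request can be simulated by drawing index $i$ with probability $p/m$, or no index with probability $1-p$, and revealing the drawn $\sigma_i$. The $M$ draws can be made in advance, independently of the learner's choices. Unrevealed signs remain uniform, so

$$\mathbb Ef\ge\tfrac12(1-p/m)^M .$$

For $m=d-2$, the requirement $\mathbb Ef\le1/4+\delta$ gives $Mp\ge3(d-2)/8$. For $m=1$, success requires $f=0$, so $\delta\ge\frac12(1-p)^M\ge\frac12e^{-2pM}$. Together these give $M\gtrsim D/p\asymp\rho D/\gamma^2$.

**Generator error.** Take $m=1$. Let the generator emit $x_1$ with probability $p$ on every anchor, and $b_s$ otherwise. Its error is at most $p$, and the data are independent of $\sigma_1$. A strict gain then fails with average probability at least $1/2$. Hence $\varepsilon<p$. □

### C.2 Proof of Corollary 1

If an excess $e\le1/256$ is achievable, apply Theorem 2 with $\gamma=2e$ and $M=NK$. This gives the lower bound.

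For the upper bound, couple $X\sim\nu$ and $\tilde X\sim\tilde\nu$ given $C$ so that $\Pr(X\ne\tilde X)\le\varepsilon$. Tildes denote quantities under $\tilde\nu$. If $r$ is covered for $\nu$, then $\tilde r=\mathbb E[r\mid C,\tilde X]$ is covered for $\tilde\nu$, and

$$\mathbb E[rZ_g(X)]-\mathbb E[\tilde rZ_g(\tilde X)]\le2\,\mathbb E[r\mathbf 1\{X\ne\tilde X\}]\le2(\varepsilon+\sqrt{\rho\varepsilon}).$$

By symmetry, $|\Psi(g)-\tilde\Psi(g)|\le2(\varepsilon+\sqrt{\rho\varepsilon})$ for every $g$. With $\ell_F=0$, each invariant $h$ has $\Psi(h)=R(h)$ and $\tilde V(h)\le\varepsilon$. Apply Theorem 1 under $\tilde\nu$ and transfer both sides back to $\nu$. For $\rho\ge1$ and $\varepsilon\le1$, the added terms are $O(\sqrt{\rho\varepsilon})$. □

### C.3 Proof of Proposition 2

**Part 1.** Let $y$ be a uniform sign. Let $yx_1$ and $yx_2$ be signs of mean $2/5$, independent of each other and of $y$. The two models predict $x_1$ and $x_2$, and the baseline is a coin flip. In population $j$, the anchor is $(x_j,y)$ and edits resample the other coordinate. Model $j$ is then invariant with gain $1/5$. At $K=1$ the two data laws coincide.

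Reversing the resampled coordinate's correlation with $y$ has divergence $16/21\le\rho$. Write $g=a_0+a_1x_1+a_2x_2+a_{12}x_1x_2$. This shift gives $\Psi(g)\ge(a_2-a_1)/5$ in population 1 and $\Psi(g)\ge(a_1-a_2)/5$ in population 2. No output has a gain in both.

**Part 2.** The inputs are pairs $(i,S)$ with $i\in S\subset[4N]$ and $|S|=2N$. All labels are $+1$. Model $h_S$ errs exactly on inputs whose second coordinate is $S$. These error sets are disjoint, so the VC dimension is one.

Siblings of anchor $i$ are uniform over the at most $16^N$ inputs with first coordinate $i$. Every conditional shift is therefore covered. Choose $S^*$ uniformly, and let anchors be uniform on its complement. Then $h_{S^*}$ has zero loss, while $h_S$ has worst-case risk $|S\setminus S^*|/(2N)$.

Given the data, $S^*$ is a uniform $2N$-subset of at least $3N$ unseen states. Each element of the learner's set therefore lies outside $S^*$ with probability at least $1/3$. □

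## D Proof of Theorem 3

It suffices to obtain error $O(\gamma)$ with probability $1-O(\delta)$ and then rescale. Take $N=\lceil D/\gamma^2\rceil$. Let $k_0$ and $K$ be the least powers of two that are at least $2\rho$ and $2\rho/\gamma$, respectively. Put $\Lambda=1+\log_2(K/k_0)$.

Consider an $N\times K$ array of siblings whose entries are generated only when first read. We run steps 1 and 2 of Section 3.2 with $\beta=0$, using an optimizer that reads few entries.

**Sampling design.** A *probe* of a row reads a base block of $k_0$ entries, uniformly with replacement. Independently for each $k=2k_0,4k_0,\dots,K$, it reads a further block of $k$ entries with probability $k_0/k$.

Fix $(h,u)$ and put $\eta=u/(\kappa\rho)$. For a block of size $k$, let $\Delta_k$ be $\phi_\eta$ of the block minus the average of $\phi_\eta$ over its two halves. Concatenating the optimal weights of the halves shows that $\Delta_k\ge0$, and clearly $\Delta_k\le2$. The probe's value is

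$$u+\phi_\eta(\text{base block})+\sum_{k\text{ read}}\frac k{k_0}\Delta_k .$$

Attach $Q$ independent probes to each row as its seed.

**Mean and variance.** Condition on the whole array and fix $I$. Define

$$G(h,u)=\frac1N\sum_{i\in I}A_i(h,u),\qquad \Theta(h)=\min_uG(h,u),\qquad \Theta_*=\min_h\Theta(h).$$

Let $G_k$ be the expectation of $G$ when each row is replaced by a resampled block of size $k$, with $\eta$ unchanged. Let $\hat G$ be the sum of the probe values over rows in $I$, divided by $NQ$. Telescoping gives $\mathbb E\hat G=G_K$, and $G_k$ increases along the levels.

For $u\le3$ we have $\eta\le3$, so $k\eta/(k-1)\le\eta+6/k$. Apply Lemma A.1 to each row's empirical law. With $b_k=108\rho/k$, it gives

$$\Theta(h)-b_k\le G(h,u+b_k)-b_k\le G_k(h,u)\le G(h,u).\tag{D.1}$$

Put $s(h,u)=G_K(h,u)-\Theta(h)+b_K\ge0$. Then $G_k-G_{k/2}\le s+2b_k$. Since $\Delta_k^2\le2\Delta_k$,

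$$\operatorname{Var}\hat G\le\frac1{NQ}\Big[1+2\sum_k\frac k{k_0}(s+2b_k)\Big]=O\Big(\frac{\Lambda+s/\gamma}{NQ}\Big).$$

The independent summands of $\hat G$ are bounded by $O(1/(\gamma NQ))$.

**Uniform accuracy.** Restrict $u$ to multiples of $\gamma$ in $[0,3]$. By Sauer's lemma, $\mathcal H$ has at most $(eNK/d)^d$ patterns on the array. The logarithm of the number of pairs $(h,u)$, plus $\log(2/(\gamma\delta))$, is therefore $O(D\log(2\rho/\gamma))$. Take $Q=\lceil c\Lambda\log(2\rho/\gamma)\rceil$ with $c$ large. Bernstein's inequality and a union bound give, with probability at least $1-\gamma\delta$,

$$|\hat G(h,u)-G_K(h,u)|\le\gamma+s(h,u)/2\quad\text{for all these pairs}.\tag{D.2}$$

Let $(\hat h,\hat u)$ minimize $\hat G$, and write $\hat s=s(\hat h,\hat u)$. Note that $b_K\le54\gamma$. Take a minimizer of $G$ and round its $u$ up to the grid. At that pair, $G_K\le\Theta_*+\gamma$ and $s=O(\gamma)$. Applying (D.2) at both pairs gives

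$$\Theta(\hat h)+\hat s/2-b_K-\gamma\le\min\hat G\le\Theta_*+O(\gamma).$$

Since $\Theta(\hat h)\ge\Theta_*$ and $\hat s\ge0$, it follows from this and (D.1) that

$$|\min\hat G-\Theta_*|=O(\gamma),\qquad G(\hat h,\hat u+b_K)\le\Theta(\hat h)+\hat s\le\Theta_*+O(\gamma).\tag{D.3}$$

**Training.** Let the optimizer return $h_I=\hat h$ and $u_I=\min\{2,\hat u+b_K\}$, with a fixed rule for ties. Clipping at 2 does not increase $G$, by Appendix A.1. The output depends only on the unordered rows in $I$ and their seeds, and it uses only entries that were read.

For each $I$, we have $\mathrm{gap}_I=O(\gamma N)$ except with probability $\gamma\delta$, and always $\mathrm{gap}_I\le4N$. By Markov's inequality, with probability at least $1-\delta$ the exceptional pairs $(t,I)$ have total weight at most $\gamma$ in the definition of $\xi$. Then $\xi=O(\gamma)$. Applying (B.4) to a near-minimizer of $\Psi$ shows that the resulting mixture satisfies

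$$\Psi(\hat g)\le\inf_h\Psi(h)+O(\gamma).$$

The endpoint $U_0$ is used only in this analysis and need not be computed.

**Certification.** Probe a fresh array of the same size, with $I=[N]$ and the single model $\hat g$. By (D.3), $\min\hat G$ is within $O(\gamma)$ of $\Theta(\hat g)$.

The functions $\phi_\eta$ are bounded and pointwise ordered in $\eta$, so they form a class of pseudo-dimension at most one. Symmetrization, (2) for this class, and McDiarmid's inequality give

$$|\Theta(\hat g)-\Gamma(\hat g)|=O\big(\sqrt{\log(2/\delta)/N}\big)=O(\gamma)$$

with probability at least $1-\delta$. Proposition 1 gives $0\le\Psi(\hat g)-\Gamma(\hat g)\le24\gamma$. Hence $U=\min\hat G+c\gamma$, for a suitable universal $c$, lies between $\Psi(\hat g)$ and $\Psi(\hat g)+O(\gamma)$.

**Cost.** The procedure uses $2N$ anchors. The number of entries read is a sum of independent terms, each at most $K$, with total mean $2NQk_0\Lambda$. By (B.1), it is at most $4NQk_0\Lambda+K\log(1/\delta)$ with probability at least $1-\delta$. Abort if the design would exceed this budget, which is $O(\rho D\gamma^{-2}\log^3(2\rho/\gamma))$. □
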